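# When Rank And Cover Inequalities Describe The Matroidal–Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aráoz and Maffioli found a configuration of circuits that creates a fractional vertex when the rank inequalities of a matroid are combined with the cover inequalities of a 0–1 knapsack. We prove that, if each circuit may come from either system, this is the only obstruction. Either the relaxation has a fractional vertex of their shape, or it is totally dual integral and has the integer decomposition property. The two cases can be distinguished in polynomial time for partition and graphic matroids.

When each minimal cover consists of a common set and one further element, we describe the integer hull completely, for every matroid.

If the cover inequalities are replaced by the whole knapsack polytope, deciding integrality becomes $\Pi_2^p$-complete.

## 1 Introduction

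A Matroidal–Knapsack System consists of the independent sets of a matroid that fit in a knapsack. The standard examples use a uniform matroid (a cardinality bound), a partition matroid (multiple choice) or a graphic matroid (Tree Knapsack).

Aráoz and Maffioli [3] showed that matroid rank inequalities and knapsack cover inequalities can meet in a fractional vertex with coordinates in $\{0,\alpha,1-\alpha,1\}$. They derived cuts and facets from it, and their separation heuristics search for this pattern of values.

Here we ask whether integrality can fail in any other way. It cannot. If the relaxation has a fractional vertex, then it has one with this pattern, and the first inequality of [3] cuts that vertex off. Otherwise the system is totally dual integral (Theorem 4.5). We need the configuration in the generality of [3, Theorem 3.4], where each dependence may come from either system.

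Two extreme cases have been studied. With no covers, total dual integrality is Edmonds' theorem [6]. With no matroid constraint, Laurent and Sassano [10] characterized the knapsacks whose covers have the max-flow min-cut property; see also [4] and the survey [9]. Cover inequalities adapted to matroid bases appear in [2]. We know of no earlier characterization for an arbitrary matroid together with an arbitrary knapsack.

In the language of clutters, the configuration is a delta, or degenerate projective plane, minor. General clutters have many other obstructions to integrality, such as odd cycles [11].

We also determine all the cuts that follow from a matroid and the covers used in [3] (Theorem 3.4), and we give a polynomial integrality test for the three standard examples (Theorem 5.1). Finally, we show that no efficiently checkable obstruction can play the same role once all knapsack facets are admitted, unless the polynomial hierarchy collapses (Theorem 5.4).

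## 2 Setting And Definitions

Let $E=\{1,\dots,n\}$. We write $A+e$ and $A-e$ for adding and removing an element, $x^A$ for the incidence vector of $A$, $x(A)=\sum_{e\in A}x_e$, and $A_{<j}=\{e\in A: e<j\}$.

Let $\mathcal M$ be the family of independent sets of a matroid on $E$, with rank function $r$ and closure operator $\mathrm{cl}$. Let $\mathcal K=\{I: a(I)\le b\}$, for integers $b>0$ and $a_1\ge\dots\ge a_n\ge0$. Put $\mathcal L=\mathcal M\cap\mathcal K$. For a family $\mathcal I$, the convex hull of its incidence vectors is $P_{\mathcal I}$.

A *cover* is a minimal set outside $\mathcal K$. It is *essential* if it belongs to $\mathcal M$. A minimal set outside $\mathcal L$ is either a circuit of the matroid or an essential cover.

We study the polytope $R$ defined by

$$x\ge0,\qquad x(F)\le r(F)\quad\text{for all }F\subseteq E, \tag{1}$$

$$x(C)\le |C|-1\quad\text{for all covers }C. \tag{2}$$

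Its integer points are the incidence vectors of $\mathcal L$. The inequality of a non-essential cover follows from (1). The row $ax\le b$ is not part of the system.

Sections 3 and 4 use only the following property of the hereditary family $\mathcal K$.

**Assumption 2.1** If $D\notin\mathcal K$, $e\in D$, $i\notin D$ and $i<e$, then $D-e+i\notin\mathcal K$.

Those sections therefore also apply to several knapsack constraints whose weights are ordered in the same way.

We use four classical facts; see [6] and [13, Chapters 40–44].

- **(F1)** System (1) describes $P_{\mathcal M}$ and is totally dual integral (TDI).
- **(F2)** Given matroids on $U$ with rank functions $r_1,\dots,r_k$, the set $U$ can be partitioned into $k$ sets, the $i$-th independent in the $i$-th matroid, if and only if $|S|\le\sum_i r_i(S)$ for all $S\subseteq U$. Consequently every integer vector of $kP_{\mathcal M}$ is a sum of $k$ incidence vectors of $\mathcal M$.
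- **(F3)** The intersection of two matroid polytopes is integral.
- **(F4)** If $\mathcal N$ is a matroid on $E$ with rank function $\rho$, and $0\le z\le1$, then $(1-z)P_{\mathcal M}+zP_{\mathcal N}$ is the set of $x\ge0$ with $x(F)\le(1-z)r(F)+z\rho(F)$ for all $F$.

## 3 Valid Inequalities For $P_{\mathcal L}$

We first fix the form of the configuration that we need.

**Definition 3.1** Let $P$ and $T$ be disjoint sets with $|P|=p$ and $|T|=t\ge2$, and let $q$ be an element outside both. The triple $(P,T,q)$ is a *configuration* if

(a) $P+q\in\mathcal L$, and $(P\cup T)-e\in\mathcal L$ for all $e\in T$;

(b) $P\cup T\notin\mathcal L$, and $P+q+e\notin\mathcal L$ for all $e\in T$.

It is *proper* if $r((P\cup T)+q)\ge p+2$.

A configuration fails to be proper only when $t=2$ and the three elements of $T+q$ are parallel in the contraction $\mathcal M/P$.

Every configuration gives the inequality

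$$x(T)+t\,x(P)+(t-1)x_q\le t(p+1)-1, \tag{3}$$

which is inequality (1) of [3] with $Q=\{q\}$. A set that misses an element of $P$ clearly satisfies (3), and a member of $\mathcal L$ containing $P$ satisfies it by (b). So (3) is valid for $P_{\mathcal L}$.

The next lemma adapts the fractional vertex of [3].

**Lemma 3.2** Let $(P,T,q)$ be a proper configuration. Put $\alpha=\frac{t-1}{t}$ if $r((P\cup T)+q)\ge p+t$, and $\alpha=\frac{t-2}{t-1}$ otherwise. Then

$$x^o_e=\begin{cases}1& e\in P\\ \alpha& e\in T\\ 1-\alpha& e=q\\ 0&\text{otherwise}\end{cases} \tag{4}$$

is a fractional vertex of $R$, and it violates (3).

**Proof:** In the second case the rank is $p+t-1$, so properness gives $t\ge3$. Thus $0<\alpha\le(t-1)/t$ in both cases.

For (1) it suffices to check the rank inequalities of $\mathcal M/P$ on sets $F\subseteq T+q$.

- The set $\{q\}$ has rank 1.
- If $0<|F\cap T|<t$, then $x^o(F)\le|F\cap T|$, and $F\cap T$ is independent.
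- We have $x^o(T)\le t-1$, and $T$ has rank at least $t-1$.
- The value $x^o(T+q)=(t-1)\alpha+1$ is at most $t$ in the first case and equals $t-1$ in the second.

By (a), every cover contains an element of value 0, or all of $T$, or $q$ together with an element of $T$. Each alternative gives $\sum_{e\in C}(1-x^o_e)\ge1$. Hence $x^o\in R$.

Consider the face of $R$ on which $x=1$ on $P$ and $x=0$ outside $(P\cup T)+q$. By (b), the inequalities $x_q+x_e\le1$ for $e\in T$ and $x(T)\le t-1$ are valid on it. In the second case so is $x(T+q)\le t-1$. Those that are tight at $x^o$ determine it, so $x^o$ is a vertex. It violates (3) by $\alpha$. □

The covers used in [3] all have the form $X+e$, for one set $X$. We next find every cut implied by such covers and the matroid.

**Notation 3.3** Let $X\in\mathcal M$ and $T\subseteq E\setminus X$. Let $\mathcal L(X,T)$ consist of the members of $\mathcal M$ containing none of the sets $X+e$, $e\in T$. The sets $I\subseteq E\setminus T$ with $I\cup X\in\mathcal M$ form a matroid $\mathcal N$ on $E$, with rank function

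$$\rho(F)=|F\cap X|+r((F\setminus T)\cup X)-|X|\le r(F).$$

The case $X\notin\mathcal M$ needs no treatment, since the sets $X+e$ then impose no restriction.

**Theorem 3.4** The polytope $P_{\mathcal L(X,T)}$ is described by (1) and

$$x(F)+\bigl(r(F)-\rho(F)\bigr)\bigl(x(X)-|X|+1\bigr)\le r(F)\quad\text{for all }F\subseteq E. \tag{5}$$

For given $X$ and $T$, this system can be separated in polynomial time with an independence oracle.

**Proof:** Let $I\in\mathcal L(X,T)$. If $X\subseteq I$, then $I\in\mathcal N$ and (5) reads $|I\cap F|\le\rho(F)$. Otherwise the product in (5) is at most 0. So (5) is valid.

Conversely, let $x$ satisfy (1) and (5), and put $z=x(X)-|X|+1\le1$. By (F3), the polytope $P^*=\{u\in P_{\mathcal M}:u(X)\le|X|-1\}$ lies in $P_{\mathcal L(X,T)}$. So does $P_{\mathcal N}$. If $z\le0$ then $x\in P^*$, and if $z=1$ then $x\in P_{\mathcal N}$.

Let $0<z<1$. By (F4), $x=(1-z)u+zw$ with $u\in P_{\mathcal M}$ and $w\in P_{\mathcal N}$. For $e\in X$ we have $x_e\ge z$, so we may reset $w_e=1$ and $u_e=(x_e-z)/(1-z)$. This does not increase $u_e$, and $w$ stays in $P_{\mathcal N}$ because $e$ is a coloop of $\mathcal N$. Afterwards $u(X)=|X|-1$. Hence $u\in P^*$ and $x\in P_{\mathcal L(X,T)}$.

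To separate, first test (1). If it holds and $z>0$, minimize $(1-z)r(F)+z\rho(F)-x(F)$. Both steps are submodular minimizations [8]. □

Rank inequalities strengthened in a similar way occur in the work of Fischer, Fischer and McCormick [7] on matroids with product variables.

**Example 3.5** In the setting of [3, Assumption 3.2], with $P\in\mathcal M$ and $k=r(P\cup T)$, take $X=P\cup Q$ and $F=P\cup T$. Then (5) becomes

$$x(P\cup T)+(k-p)\,x(P\cup Q)\le k+(k-p)(|P\cup Q|-1).$$

This formula gives the inequalities of Theorem 4.3, Example 4.4 and Theorem 4.8 of [3]. The last of these was obtained there by twisting.

## 4 Integrality Of $R$

We show that excluding proper configurations restricts both the covers and their position in the matroid. These restrictions yield an exchange property, from which integrality follows.

**Notation 4.1** Build a set $G$ by scanning $1,\dots,n$ in order and adding each element that keeps the set in $\mathcal L$. We call $(\mathcal M,\mathcal K)$ *greedy* if every essential cover has the form $G_{<j}+j$.

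In that case we list the essential covers as $C_s=G_{<j_s}+j_s$, where $j_1<\dots<j_m$, and put $J=\{j_1,\dots,j_m\}$. The sets $J$ and $G$ are disjoint. For two elements $q<v$ of an essential cover $C$, put

$$J_0=\{j\in J:j<q\},\qquad J_1=\{j\in J:q<j<v\}.$$

A greedy pair satisfies the *span condition* if, for all such $C,q,v$ and all $W$ with $C-v\subseteq W\subseteq E\setminus J_0$,

$$v\in\mathrm{cl}\bigl((W-q)\cup J_1\bigr)\ \Longrightarrow\ v\in\mathrm{cl}(W). \tag{6}$$

The first lemma finds a delta inside a circuit extended by one element. This device is used for general clutters by Abdi, Cornuéjols and Pashkovich [1].

**Lemma 4.2** If there is no proper configuration, the pair is greedy.

**Proof:** Let $C$ be an essential cover with last element $j$. Suppose that $C_{<i}+i\in\mathcal L$ for some $i<j$ outside $C$. Choose $P$ maximal subject to $C_{<i}\subseteq P\subseteq C$ and $P+i\in\mathcal L$, and put $T=C\setminus P$.

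The set $T$ is nonempty, and all its elements come after $i$. By Assumption 2.1 it is not a singleton. So $(P,T,i)$ is a configuration. It is proper because $C\in\mathcal M$, a contradiction.

Thus, for $i<j$, we have $C_{<i}+i\in\mathcal L$ exactly when $i\in C$. Induction on $i$ gives $G_{<j}=C-j$. □

**Lemma 4.3** If there is no proper configuration, the span condition holds.

**Proof:** Suppose that $C,q,v,W$ violate (6). Extend $C-v$ to a maximal subset of $W$ belonging to $\mathcal L$, and write this subset as $P+q$ with $q\notin P$. Put

$$Y=\bigl((W-q)\cup J_1\cup\{v\}\bigr)\setminus P.$$

We have $P+q+e\notin\mathcal L$ for every $e\in Y$. For $e\in W$ this holds by maximality. For $e=v$ the set contains $C$. For $e\in J_1$ it contains the cover $G_{<e}+e$, since $G_{<e}\subseteq C-v$.

The element $v$ is spanned by $P\cup(Y-v)$ and is not spanned by $P$. So $\mathcal M/P$ has a circuit $T$ with $v\in T\subseteq Y$ and $|T|\ge2$.

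Since $q$ is not the last element of $C$, it lies in $G$. Hence every essential cover contains $q$ or meets $J_0$. The set $P\cup T$ avoids both, so each of its subsets belongs to $\mathcal L$ exactly when it belongs to $\mathcal M$. Therefore $(P,T,q)$ is a configuration.

As $v\notin\mathrm{cl}(W)$, we have $P+q+v\in\mathcal M$. So the configuration is proper, a contradiction. □

For a greedy pair, let $\mathcal L_s$ be the family of members of $\mathcal M$ containing none of $C_1,\dots,C_s$. Let $R_s$ be defined by (1) and the inequalities of these $s$ covers. Then $R_0=P_{\mathcal M}$, $R_m=R$ and $\mathcal L_m=\mathcal L$.

**Lemma 4.4** Let the pair be greedy and satisfy the span condition. Let $I,I'\in\mathcal L_{s-1}$, with $C_s\subseteq I$ and $|C_s\setminus I'|\ge2$. Then there are $H,H'\in\mathcal L_s$ with $x^H+x^{H'}=x^I+x^{I'}$.

**Proof:** Write $C=C_s$. Let $q$ and $v$ be the first and last elements of $C\setminus I'$, and define $J_0,J_1$ accordingly. Both are subsets of $\{j_1,\dots,j_{s-1}\}$.

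For $i<s$ we have $C_i-j_i\subseteq C\subseteq I$, so $j_i\notin I$. If $j_i\in J_0$, then also $C_i-j_i\subseteq C_{<q}\subseteq I'$, so $j_i\notin I'$. Thus $I\cup I'$ avoids $J_0$. Put

$$A=(I\cap I')\cup(C-v),\qquad B=(I\cap I')\cup(I'\cap J_1),\qquad U=(I\cup I')\setminus(A\cup B\cup\{v\}).$$

Then $A+v\subseteq I$ and $B\subseteq I'$. We claim that $U$ has a partition into $U_1,U_2$ such that

$$H=A\cup U_1\quad\text{and}\quad H'=(B+v)\cup U_2$$

both belong to $\mathcal M$.

Suppose not. We find $S\subseteq U$ with

$$v\notin\mathrm{cl}(A\cup S),\qquad v\in\mathrm{cl}(B\cup S). \tag{7}$$

If $B+v\notin\mathcal M$, take $S=\emptyset$. Otherwise write $r(S\mid Z)=r(S\cup Z)-r(Z)$. By (F2), applied to the contractions by $A$ and by $B+v$, some $S\subseteq U$ satisfies

$$|S|>r(S\mid A)+r(S\mid B+v).$$

Let $\delta_A$ be 1 if $v\in\mathrm{cl}(A\cup S)$ and 0 otherwise, and define $\delta_B$ likewise. Since $I$ and $I'$ are independent,

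$$r(S\mid A)=r(S\mid A+v)+\delta_A\ge|S\cap I|+\delta_A,$$

$$r(S\mid B+v)=r(S\mid B)-\delta_B\ge|S\cap I'|-\delta_B.$$

As $|S\cap I|+|S\cap I'|=|S|$, we get $\delta_A<\delta_B$, which is (7).

Now $W=A\cup S$ contains $C-v$ and avoids $J_0$, and $B\cup S\subseteq(W-q)\cup J_1$. So (7) contradicts (6), and the claim follows.

By construction $x^H+x^{H'}=x^I+x^{I'}$, with $q\notin H'$ and $v\notin H$. In particular neither set contains $C$. For $i<s$ there are three cases.

- If $j_i\in J_0$, neither set contains $j_i$.
- If $j_i\in J_1$, then $j_i\notin H$ and $q\in C_i\setminus H'$.
- If $j_i>v$, then $v<j_s$, so $v\in G$ and $C_i$ contains both $q$ and $v$.

Hence $H,H'\in\mathcal L_s$. □

**Theorem 4.5** For every matroid and every knapsack on $E$, the following are equivalent.

(a) $R=P_{\mathcal L}$.

(b) The system (1), (2) is TDI.

(c) For every integer $k\ge1$, each integer vector of $kR$ is a sum of $k$ incidence vectors of $\mathcal L$.

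(d) There is no proper configuration.

(e) The pair is greedy and satisfies the span condition.

If these conditions hold, there are at most $n$ essential covers. If they fail, $R$ has a fractional vertex of the form (4), which (3) cuts off.

**Proof:** A TDI system with integer right-hand sides defines an integral polyhedron [13], so (b) implies (a). Scaling a vertex of $R$ to an integer vector shows that (c) implies (a). Lemma 3.2 shows that (a) implies (d), and Lemmas 4.2 and 4.3 show that (d) implies (e).

*(e) implies (c).* We prove the statement for $R_s$ and $\mathcal L_s$ by induction on $s$. The case $s=0$ is (F2). Write an integer vector of $kR_s$ as a sum of $k$ incidence vectors of $\mathcal L_{s-1}$, with as few of the sets as possible containing $C_s$.

Suppose that one of them contains $C_s$. The total on $C_s$ is at most $k(|C_s|-1)$, so another misses at least two elements of $C_s$. Lemma 4.4 then gives a better decomposition. Hence all the sets lie in $\mathcal L_s$. In particular, every $R_s$ is integral.

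*(e) implies (b).* We show by induction that the system defining $R_s$ is TDI. The case $s=0$ is (F1). Let $c$ be an integer vector, put $C=C_s$ and $h=|C|-1$, and define

$$f(\sigma)=\max\{cx: x\in R_{s-1},\ x(C)=\sigma\},\qquad 0\le\sigma\le h+1.$$

These maxima exist because $0$ and $x^C$ lie in $R_{s-1}$. The function $f$ is concave, and it is affine on $[h,h+1]$ because $R_{s-1}$ has integer vertices.

The values $f(h+1)$ and $f(h)$ are maxima over faces of $R_{s-1}$ and $R_s$, respectively, so both are integers. Thus $\mu=\max\{0,f(h+1)-f(h)\}$ is an integer. By concavity,

$$\max_{x\in R_s}cx=\max_{\sigma\le h}f(\sigma)=\max_\sigma\bigl(f(\sigma)-\mu(\sigma-h)\bigr)=\mu h+\max_{x\in R_{s-1}}(c-\mu x^C)x.$$

The last program has an integer optimal dual solution by induction. Giving the inequality of $C$ the multiplier $\mu$ extends it to one for $R_s$. Adding the redundant non-essential covers preserves total dual integrality.

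The last two assertions follow from (e) and from Lemma 3.2. □

## 5 Recognition For $R$ And $P_{\mathcal M}\cap P_{\mathcal K}$

In this section the weights are written in binary. Condition (e) leads to an algorithm for the standard examples.

**Theorem 5.1** Suppose that $\mathcal M$ is a partition matroid (possibly uniform) given by its blocks and bounds, or a graphic matroid given by a graph. Then one can decide in polynomial time whether $R=P_{\mathcal L}$.

**Proof:** Compute $G$, and list those sets $G_{<j}+j$ that are essential covers. Maximize $ax$ subject to (1) and the listed cover inequalities, using the ellipsoid method [8].

If $R=P_{\mathcal L}$, the list is complete and the maximum is at most $b$. So we answer no if it exceeds $b$. Otherwise the pair is greedy, because an unlisted essential cover would give a feasible point of weight greater than $b$.

It remains to test (6) for each of the $O(n^3)$ triples $C,q,v$. Obtain $\mathcal M'$ by contracting $C-q-v$ and deleting $J_0$. The set $\{q,v\}$ is independent in $\mathcal M'$. Condition (6) fails exactly when $\mathcal M'$ has a circuit $D$ with

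$$v\in D,\qquad q\notin D,\qquad v\notin\mathrm{cl}_{\mathcal M'}\bigl(((D-v)\setminus J_1)+q\bigr). \tag{8}$$

Indeed, a violating $W$ gives such a circuit inside $(W-q)\cup J_1\cup\{v\}$. Conversely, $D$ gives the violating set $W=((D-v)\setminus J_1)\cup(C-v)$.

For a partition matroid, let $B$ be the block of $\mathcal M'$ containing $v$, with bound $h$. Then (8) asks for an $(h+1)$-subset of $B-q$ containing $v$ and at least one element of $J_1$, or at least two if $q\in B$. This is decided by counting.

For a graphic matroid, a cycle $D$ satisfying (8) must meet $J_1$. Removing $v$ and the edges of $J_1$ from such a cycle leaves the ends of $v$ on two disjoint paths, possibly single vertices. After adding $q$, the edge $v$ is spanned exactly when each of these two paths contains an end of $q$.

So (8) asks for an edge $e\in J_1$ and a cycle $D$ through $v$ and $e$, avoiding the edge $q$, such that one of the two paths of $D-v-e$ contains no end of $q$. Enumerate $e$, the pairing of the ends of $v$ and $e$, and the path that avoids the ends of $q$. Enumerate also which ends of $q$ lie on the other path, and in what order, and delete the unused ends. Each case asks for at most four internally disjoint paths with prescribed ends. This is solvable in polynomial time by the theorem of Robertson and Seymour [12]. □

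**Example 5.2** Glue any number of graphs along a common edge $q$. Let $T$ contain at most one other edge from each, none parallel to $q$, with $|T|\ge2$. Take $a_q=b=|T|$, weight 1 on $T$ and weight 0 elsewhere. The covers are the pairs $\{q,e\}$ with $e\in T$.

A cycle through two edges of $T$ has an end of $q$ on each of the paths between them. By the test above, (1), (2) is a TDI description of this Tree Knapsack. This fails once we add edges of weight 0 that create a cycle through two edges of $T$ missing an end of $q$.

Some restriction on the matroid is necessary in Theorem 5.1.

**Theorem 5.3** Let $h\ge1$. A deterministic algorithm that decides $R=P_{\mathcal L}$ from an independence oracle needs at least $\binom{2h}{h}$ queries on some instance with $n=2h+3$.

**Proof:** Take $a=(2,1,1,0,\dots,0)$ and $b=2$, so that the covers are $\{1,2\}$ and $\{1,3\}$. The uniform matroid of rank $h+2$ passes the test above, since the pair is greedy, $q$ lies in the only block, and $|J_1|\le1$.

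For any $h$-subset $P$ of $\{4,\dots,n\}$, declaring the single base $P\cup\{2,3\}$ dependent gives another matroid. In it, $(P,\{2,3\},1)$ is a proper configuration. So on the uniform matroid the algorithm must query every one of these bases. □

A proper configuration is nevertheless a short certificate that $R\ne P_{\mathcal L}$. The last theorem shows that the stronger relaxation $P_{\mathcal M}\cap P_{\mathcal K}$ behaves differently. For comparison, recognizing a single knapsack facet is $D^p$-complete [5].

**Theorem 5.4** For matroids whose only circuit is a pair $\{e,f\}$, deciding whether $P_{\mathcal M}\cap P_{\mathcal K}=P_{\mathcal L}$ is $\Pi_2^p$-complete.

**Proof:** The relaxation is $\{x\in P_{\mathcal K}:x_e+x_f\le1\}$. Each of its fractional vertices has the form $\frac12(x^I+x^{I'})$ with $I,I'\in\mathcal K$, where $I$ avoids $e,f$ and $I'$ contains both. So equality holds exactly when all points of this form lie in $P_{\mathcal L}$. Membership in $P_{\mathcal L}$ has a polynomial certificate by Carathéodory's theorem. Hence the problem is in $\Pi_2^p$.

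For hardness we reduce from deciding $\forall u\,\exists y\,\varphi(u,y)$, where each clause of $\varphi$ has three literals on distinct variables [14]. We adapt the usual digit encoding for Subset Sum. Numbers are in base 10, with one digit for each variable followed by one less significant digit for each clause.

There are two kinds of *ordinary* items. Each literal $\ell$ has an item with a 1 at its variable and at each clause containing the negation of $\ell$. Each clause has five fillers, with a 1 at that clause only. Sums of ordinary items produce no carries. Define $b_1$ and $b_2$ by their digits:

| | universal variable | existential variable | clause |
|---|---|---|---|
| $b_1$ | 1 | 1 | 2 |
| $b_2$ | 0 | 1 | 3 |

Add items $e,f$ with weights $b_1,b_2$, and put $b=b_1+b_2$. A set $I$ of ordinary items *splits* if it has a partition into $I_1,I_2$ with $a(I_1)\le b_1$ and $a(I_2)\le b_2$.

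*Suppose that the formula is false.* Fix an assignment of $u$ with no satisfying extension. Let $I$ contain the items of its true literals, both items of each existential variable, and enough fillers to make $a(I)=b$.

If $I$ split, we would have $a(I_1)=b_1$. The literal items of $I_1$ would then define an extension with at most two false literals in each clause, which is impossible.

The point $\frac12(x^I+x^{\{e,f\}})$ lies in the relaxation and satisfies $ax=b$ and $x_e+x_f=1$. If it lay in $P_{\mathcal L}$, some set in its decomposition would be $I_1+f$ with $I_1\subseteq I$ and $a(I_1)=b_1$. This would split $I$. So the two polytopes differ.

*Suppose that the formula is true.* We show that every ordinary set $I$ with $a(I)\le b$ splits. Let $d$ be the first digit, if any, at which $a(I)$ and $b$ differ. The digit of $a(I)$ is the smaller one.

If $d$ is a variable digit, distribute the items of the earlier variables to match $b_1$ and $b_2$ on those digits. The variable $d$ has at most one item in $I$, and none if it is universal. Put that item, if present, in $I_2$, and put everything remaining in $I_1$. Then $a(I_1)$ first differs from $b_1$ at $d$, where it is smaller. Also $a(I_2)$ is at most $b_2$ in every digit.

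Otherwise $I$ contains one item of each universal variable and both items of each existential variable. Take a satisfying extension of this universal assignment. Put the items of true literals in $I_1$ and the other literal items in $I_2$. No digit of $b_1$ or $b_2$ is exceeded.

The fillers of the clauses up to and including $d$, or of all clauses if there is no $d$, can be distributed without exceeding a digit. If $d$ exists, both parts then match their targets before $d$, and one falls short at $d$. Give that part all the remaining fillers. So $I$ splits.

Now write a point of the relaxation as a convex combination of members of $\mathcal K$, with the least possible coefficient on $\{e,f\}$. This is the only member of $\mathcal K\setminus\mathcal L$. If its coefficient is positive, then $x_e+x_f\le1$ forces some ordinary set $I$ to occur as well. Replacing equal amounts of $\{e,f\}$ and $I$ by $I_1+f$ and $I_2+e$ lowers the coefficient, a contradiction. Hence the point lies in $P_{\mathcal L}$. □

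Consequently, if $P_{\mathcal M}\cap P_{\mathcal K}\ne P_{\mathcal L}$ were characterized by configurations that can be verified in polynomial time, we would have $\Pi_2^p=\mathrm{coNP}$.
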